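# Sharp Learning Rates for Flattening Multiparameter Hierarchical Clustering Functors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We combine functorial clustering with information theory to determine how quickly a flattening procedure learns from labeled data. Shiebler's consistency result for this procedure assumes smoothness and identifiability and gives no rate. We first show that functoriality alone implies a finite-sample error bound whenever the prior has a bounded density. We then show that, with $d\ge2$ hyperparameters and $n$ labeled datasets, the worst-case error probability is $(\kappa(d-1)+o(1))\log_2 n/n$. We identify $\kappa$ for general label noise and evaluate it for exact labels. Finally, we prove almost sure consistency on almost every dataset for arbitrary priors, and we show that the Rand index update is inconsistent on exact labels but becomes consistent when its normalization is removed.

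## 1 Introduction

A clustering algorithm with several hyperparameters produces many partitions of one dataset, and in applications we usually need just one. A **flattening** procedure builds it from the clusters that persist over a large part of the hyperparameter space. HDBSCAN [10] does this for one hyperparameter, and Rolle and Scoccola [13] handle several by restricting to a curve.

Shiebler [14] flattens over the whole hyperparameter space with respect to a probability measure, which is learned from labeled datasets by Bayesian updating. The consistency result [14, Proposition 2] states that the true partition is almost surely an optimal flattening from some unspecified time onward. It assumes that the hyperparameter is identifiable and that the partition of each dataset is locally constant in it. On a connected hyperparameter space the second assumption forces the partition to be constant, so it excludes even single linkage over an interval of thresholds.

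Rates are known for related problems. Data-driven algorithm design bounds the pseudo-dimension of algorithm families with piecewise algebraic structure [1,2,12], and Vitale et al. [15] learn a cut of one fixed tree from queries. A clustering functor need not have either kind of structure. The closest general tool is due to Haussler, Kearns and Schapire [7], who bound the error of Bayesian prediction by its information gain.

In this paper we control that information gain using only the order structure of a clustering functor, and we construct functors that attain the resulting bound. We prove the following.

- For any prior with bounded density on $d$ hyperparameters, the probability $\mathrm{err}_n$ of flattening a new dataset incorrectly has an explicit bound of order $d\log n/n$. Neither smoothness nor identifiability is needed (Proposition 1).
- For $d\ge2$ and datasets of $k\ge3$ points drawn uniformly from any compact Euclidean region of positive volume,
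$$\sup_H \mathrm{err}_n=\big(\kappa\,(d-1)+o(1)\big)\frac{\log_2 n}{n}, \tag{1}$$
where $H$ ranges over clustering functors and $\kappa$ depends only on the flattening objective and the label noise (Propositions 1 and 2).
- For exact labels and $k\ge4$, Shiebler's objective has $\kappa=k/\big((k+1)\log_2(k+1)-k\log_2k\big)$. The best constant for any method is $1/2$, and a single posterior sample attains it (Proposition 3).
- Almost sure consistency holds on almost every dataset for every prior (Proposition 4). It fails when exact labels are combined with the normalized Rand likelihood of [14], and we give a repair (Propositions 5 and 6).

## 2 Supervised Multiparameter Flattening

We work over the category $\mathbf{Met}_{bij}$ of finite metric spaces and non-expansive bijections, which is the domain of robust single linkage in [14]. Functors on the larger category $\mathbf{Met}$ of all non-expansive maps restrict to it.

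**Definition 1.** Let $O$ be a partial order. An **$O$-clustering functor** $H$ assigns a partition $H(X)(a)$ of $X$ to each finite metric space $X$ and each $a\in O$, subject to two conditions:

- if $a\le a'$, then $H(X)(a)$ refines $H(X)(a')$;
- each non-expansive bijection $X\to Y$ maps every block of $H(X)(a)$ into a block of $H(Y)(a)$.

Fix $k\ge2$ and number the points of each dataset by $[k]=\{1,\dots,k\}$. Let $\Pi$ be the set of partitions of $[k]$, and let $\mathcal C\supset\Pi$ be the set of families of disjoint nonempty subsets of $[k]$. We assume that $O$ is a Borel subset of a Polish space and that $H(X)(a)$ is jointly measurable in $X$ and $a$. Logarithms and the Shannon entropy $\mathrm{Ent}$ are in base 2, and $h$ is the binary entropy function.

**Definition 2.** A **score** is a function $u:\mathcal C\times\Pi\to\mathbb R$ that is invariant under permutations of $[k]$, is nondecreasing under inclusion in its first argument, and satisfies $u(P,Q)<u(Q,Q)$ for $P\ne Q$. A family $P$ is **optimal** for a distribution $\pi$ on $\Pi$ if it maximizes $\sum_Q\pi(Q)u(P,Q)$. A **flattening** of $H(X)$ with respect to $\mu$ is an optimal family for the law of $H(X)(a)$ when $a\sim\mu$.

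The **count score** $u(P,Q)=|P\cap Q|$ is the number of shared blocks. It is the objective of Shiebler's integer program $(Flatten_\mu\circ H)(X)$, so every solution of that program is a flattening for the count score. Two other examples are the **size score** $\sum_{S\in P\cap Q}|S|$ and the **mode score** $\mathbf 1[P=Q]$.

Every score has a margin $\eta\in(0,1/2]$ such that $Q$ is the unique optimum whenever $\pi(Q)>1-\eta$. For the count score we can take $\eta=1/(k+1)$, because $Q$ beats any other family by at least $\pi(Q)-k(1-\pi(Q))$.

**Definition 3.** A **label model** is a family of pairwise distinct distributions $\gamma(\cdot\mid Q)$ on $\Pi$, indexed by $Q\in\Pi$, such that $\gamma(P\mid Q)$ is invariant under simultaneously permuting $P$ and $Q$. The labels are **exact** if $\gamma(Q\mid Q)=1$ for all $Q$.

Both likelihoods proposed in [14] are label models. One is exact. In the other, the **Rand likelihood**, $\gamma(\cdot\mid Q)$ is proportional to the number of pairs of points on which a partition agrees with $Q$. It has $Q$ as its unique mode.

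Now fix a prior $\mu_0$ on $O$ and a distribution $\lambda$ on $k$-point metric spaces. Draw $a_*\sim\mu_0$ and $X_1,X_2,\ldots\sim\lambda$ independently. Set $Q_i=H(X_i)(a_*)$ and draw conditionally independent labels $P_i\sim\gamma(\cdot\mid Q_i)$. The update of [14] is
$$d\mu_n(a)\ \propto\ \prod_{i=1}^n\gamma\big(P_i\mid H(X_i)(a)\big)\,d\mu_0(a). \tag{2}$$
We write $\mathrm{err}_n$ for the probability that the flattening of $H(X_{n+1})$ with respect to $\mu_n$ differs from $Q_{n+1}$. Ties are broken by any measurable rule that depends on the observed data.

**Definition 4.** Let $I(\pi)$ be the mutual information between $Q\sim\pi$ and a label drawn from $\gamma(\cdot\mid Q)$. The **flattening constant** is
$$\kappa=\kappa(u,\gamma)=\sup\Big\{\frac{1-\pi(P)}{I(\pi)}\ :\ \pi\text{ is not a point mass and }P\text{ is optimal for }\pi\Big\}.$$

Let $\tau>0$ be the least total variation distance between two of the distributions $\gamma(\cdot\mid Q)$, and put $g(\pi)=1-\sum_Q\pi(Q)^2$.

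**Lemma 1.** *We have $1-\max\pi\le g(\pi)\le2I(\pi)/\tau^2$ and $0<\kappa\le2/(\eta\tau^2)$. The supremum defining $\kappa$ is unchanged if we require $P$ to be a partition and the unique optimum for $\pi$.*

*Proof.* The first inequality holds because $\sum_Q\pi(Q)^2\le\max\pi$. Let $\Delta_Q$ be the total variation distance from $\gamma(\cdot\mid Q)$ to the mixture $\bar\gamma=\sum_Q\pi(Q)\gamma(\cdot\mid Q)$. For $Q\neq Q'$ we have $\tau^2\le2\Delta_Q^2+2\Delta_{Q'}^2$. Averaging and applying Pinsker's inequality gives
$$\tau^2g(\pi)\le4\sum_Q\pi(Q)\Delta_Q^2\le2I(\pi).$$
If $\max\pi>1-\eta$, an optimal $P$ is the mode of $\pi$. Otherwise $g(\pi)\ge\eta$. In both cases $1-\pi(P)\le g(\pi)/\eta$, which bounds $\kappa$. Each ratio in Definition 4 is positive, so $\kappa>0$.

Let $P$ be optimal for $\pi$. Extend it to a partition $\tilde P$ by making any uncovered points into one block. Then $\tilde P$ is also optimal. If $\tilde P\neq P$, then $\pi(\tilde P)=0=\pi(P)$, since otherwise $\tilde P$ would be strictly better than $P$. Finally, $\tilde P$ is the unique optimum for $(1-\epsilon)\pi+\epsilon\delta_{\tilde P}$. Let $\epsilon\to0$ and use the continuity of $I$. ∎

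### 2.1 The Rate of Convergence

We call the prior **$(d,B)$-bounded** if $O\subseteq[0,1)^d$ has the coordinatewise order and $\mu_0$ has Lebesgue density at most $B$. After rescaling and reversing coordinates, this includes the uniform prior on any bounded set of positive volume, such as $(0,1]^{op}\times(0,1]^{op}$.

The next lemma starts from a count of the grid cells on which a monotone map is not constant. That count is a standard device in learning theory; see Harms and Yoshida [6].

**Lemma 2.** *Let the prior be $(d,B)$-bounded, and let $F$ be an order-preserving measurable map from $O$ to the partitions of an $N$-point set. Let $\rho$ be the number of blocks of $F(a_*)$. Then*
$$\mathrm{Ent}(F(a_*)\mid\rho)\le(d-1)\log(8BdN)+\log(8d),\qquad \mathrm{Ent}(F(a_*))\le d\log(8BdN).$$

*Proof.* Divide $[0,1)^d$ into half-open cubes of side $2^{-j}$. Call a cube *mixed* if $F$ takes at least two values on it. The cubes fall into at most $d2^{j(d-1)}$ diagonals in the direction $(1,\dots,1)$. Along a diagonal, every point of a cube lies below every point of each later cube.

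Fix a diagonal. Let $V_0$ be the discrete partition, and let $V_i$ be the join of $V_0$ and the values of $F$ on the first $i$ cubes. Every value on cube $i$ is at least as coarse as $V_{i-1}$. So if that cube is mixed, $V_i$ has fewer blocks than $V_{i-1}$. Each diagonal therefore has at most $N$ mixed cubes, and all mixed cubes together have prior mass at most $BdN2^{-j}$.

Put $j_0=\lceil\log(BdN)\rceil$. Let $J$ be the least $j\ge j_0$ for which the cube containing $a_*$ is not mixed. Then $\Pr(J>j_0+t)\le2^{-t}$, so $\mathbb E(J-j_0)\le2$, and a unary code gives $\mathrm{Ent}(J)\le3$.

Given $J$ and the diagonal containing $a_*$ at that scale, the possible values of $F(a_*)$ form a chain. Hence $\rho$ determines which value occurs, and
$$\mathrm{Ent}(F(a_*)\mid\rho)\le3+\log d+(d-1)\mathbb EJ\le\log(8d)+(d-1)\log(8BdN).$$
Adding $\mathrm{Ent}(\rho)\le\log N$ and using $B\ge1$ gives the second bound. ∎

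**Proposition 1.** *Let the prior be $(d,B)$-bounded. For every $H$, $\lambda$, $u$, $\gamma$ and $n\ge1$,*
$$\mathrm{err}_n\le\frac{\kappa\,d\log(8Bdkn)}{n},\qquad \sum_{i=0}^{n-1}\mathrm{err}_i\le\kappa\,d\log(8Bdkn).$$
*Moreover, uniformly in $H$ and $\lambda$,*
$$\mathrm{err}_n\le\kappa\,\frac{(d-1)\log n+O(\log\log n)}{n}.$$

*Proof.* We first pass to information gain, as in [7]. Write $\mathbf X$ for the sequence of all datasets. Let $\pi_n$ be the conditional law of $Q_{n+1}$ given $\mathbf X$ and $P_{1:n}=(P_1,\dots,P_n)$. This is the law of $H(X_{n+1})(a)$ for $a\sim\mu_n$. Definition 4 gives $\mathrm{err}_n\le\kappa\iota_n$, where
$$\iota_n=\mathbb E\,I(\pi_n)=\mathrm{Ent}(P_{n+1}\mid P_{1:n},\mathbf X)-\mathrm{Ent}(P_1\mid Q_1).$$
The observations are exchangeable and conditioning reduces entropy, so $\iota_n$ is nonincreasing. For $0\le m<n$, the chain rule identifies $\sum_{i=m}^{n-1}\iota_i$ with the mutual information between $Q_{m+1:n}$ and $P_{m+1:n}$ given $(P_{1:m},\mathbf X)$. Therefore
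$$(n-m)\iota_n\le\sum_{i=m}^{n-1}\iota_i\le\mathrm{Ent}(Q_{m+1:n}\mid P_{1:m},\mathbf X). \tag{3}$$
Apply Lemma 2 to the disjoint union of the partitions $H(X_i)(a)$ for $i\le n$. This gives
$$\mathrm{Ent}(Q_{1:n}\mid\mathbf X)\le d\log(8Bdkn), \tag{4}$$
and the first two claims follow from (3) with $m=0$.

For the last claim, we show that a short initial segment of the labels nearly determines the number of blocks in all the later partitions. Take $m=\lceil n/\log n\rceil$. Draw $\hat a\sim\mu_m$, conditionally independently of everything else given $(P_{1:m},\mathbf X)$. Put
$$\rho=\sum_{i=m+1}^n|Q_i|,\qquad\hat\rho=\sum_{i=m+1}^n|H(X_i)(\hat a)|.$$
For $i>m$, Lemma 1 and the bound on $\iota_m$ just proved give
$$\Pr\big(H(X_i)(\hat a)\ne Q_i\big)=\mathbb Eg(\pi_m)\le2\iota_m/\tau^2=O(\log^2n/n).$$
Thus $\mathbb E|\rho-\hat\rho|=O(\log^2n)$. The integers have a prefix code in which $w$ has length $2\log(1+|w|)+O(1)$, so $\mathrm{Ent}(\rho-\hat\rho)=O(\log\log n)$.

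Conditioning on $\hat a$ does not change the right side of (3), and $\hat\rho$ is a function of $(\hat a,\mathbf X)$. By Lemma 2,
$$(n-m)\iota_n\le\mathrm{Ent}(\rho-\hat\rho)+\mathrm{Ent}(Q_{m+1:n}\mid\rho,\mathbf X)\le(d-1)\log n+O(\log\log n).$$
Since $m/n=O(1/\log n)$, the claim follows. ∎

### 2.2 A Matching Family of Clustering Functors

We now show that the leading constant is attained for every bounded prior and every region, with datasets sampled as in [14].

**Proposition 2.** *Let $d\ge2$ and $k\ge3$, and let the prior be $(d,B)$-bounded. Let $R$ be a compact Euclidean set of positive volume, and let $\lambda$ be the law of $k$ independent uniform points of $R$. Then (1) holds for every score and every label model.*

*Proof.* The upper bound is Proposition 1. For the lower bound, fix a distribution $\pi$ that is not a point mass and has a unique optimum $P^\circ$. Put $I=I(\pi)$ and fix $\epsilon\in(0,1)$. We will embed a random code in a clustering functor, at a rate slightly too high for the labels to decode it. Set
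$$m=\Big\lceil\frac{nI}{(1-\epsilon)d(d-1)\log n}\Big\rceil,\qquad T=dm.$$
Then $nI/T$ is at most $(1-\epsilon)(d-1)\log n$ and is asymptotic to it.

*Cells and heights.* Divide $[0,1)^d$ into cells of side $1/m$, indexed by $z\in\{0,\dots,m-1\}^d$. The *height* of a cell is $\ell(z)=z_1+\dots+z_d<T$. Let $z_*$ be the cell of $a_*$ and let $t_*=\ell(z_*)$. There are at most $m^{d-1}$ cells of each height, so
$$\Pr(z_*=z)\le Bm^{-d},\qquad\Pr(t_*=t)\le B/m=O(\log n/n). \tag{5}$$

*Levels and types.* Let $s(X)$ be the sum of the pairwise distances in a $k$-point space $X$, and let $\Phi$ be its distribution function under $\lambda$. As a function of the point coordinates, $s$ is homogeneous of degree one and almost everywhere positive. Its level sets are therefore null, and $\Phi$ is continuous. Hence $v(X)=T\Phi(s(X))$ is uniform on $[0,T]$ under $\lambda$.

The *level* of $X$ is $t(X)=\lfloor v(X)\rfloor$. Call $X$ *plain* if $v(X)-t(X)<\epsilon$. Call $X$ *coded* if it is not plain and the following conditions hold:

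1. The interval $\{r\in\mathbb R:\lfloor T\Phi(r)\rfloor=t(X)\}$ has length at most $n^{-3/4}$.
2. Every distance between distinct points of $X$ is more than $n^{-3/4}$ away from every multiple of $n^{-2/3}$.
3. The integers $\lfloor n^{2/3}d_X(x,y)\rfloor$ are different for different pairs $\{x,y\}$.

All other $k$-point spaces are *exceptional*.

The *type* $\theta(X)$ of a coded space consists of its level and the isomorphism class of the complete graph on $X$ with the edge labels in condition 3. There are finitely many types. Since $k\ge3$ and the edge labels are distinct, this graph has no nontrivial automorphism. After choosing a representative on $[k]$ for each type, every coded space has a canonical numbering. We use that numbering below, which is harmless because $u$ and $\gamma$ are invariant.

For independent $X,X'\sim\lambda$, we claim that
$$\Pr(X\text{ is exceptional})=O(n^{-1/12}),\qquad\Pr(X,X'\text{ are coded with the same type})=O(n^{-4/3}). \tag{6}$$
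Since $s$ is bounded under $\lambda$, condition 1 fails on $O(n^{3/4})$ levels, which have total probability $O(n^{-1/4}\log n)$. The distance from a uniform point of $R$ to any fixed point of $R$ has a uniformly bounded density. Revealing the points one at a time, we see that the distances of any two different pairs have a bounded joint density. So condition 2 fails with probability $O(n^{-1/12})$ and condition 3 with probability $O(n^{-2/3})$. Finally, prescribing the type of $X'$ confines two of its distances to $O(1)$ intervals of length $n^{-2/3}$ each. This proves (6).

*The functor.* Choose independent partitions $C(\theta,z)\sim\pi$ for all types $\theta$ and cells $z$. We call $C(\theta,\cdot)$ the *row* of $\theta$. On spaces that do not have $k$ points, let $H$ be discrete. For a $k$-point space $X$ and $a$ in cell $z$, define $H(X)(a)$ as follows.

- If $\ell(z)<t(X)$, it is the discrete partition.
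- If $\ell(z)>t(X)$, or if $\ell(z)=t(X)$ and $X$ is plain, it has one block.
- Otherwise, it is the join of the partitions $f(C(\theta(Y),z))$ over all coded $Y$ with $t(Y)=t(X)$ and all non-expansive bijections $f:Y\to X$. The empty join is discrete.

The last clause adapts the way Carlsson and Mémoli [3] generate functors from test spaces. For each code, $H$ is described by finitely many linear inequalities in the distances and in $a$, so it is measurable.

If $a\le a'$ lie in different cells, the cell of $a'$ has strictly greater height. Then either $H(X)(a)$ is discrete or $H(X)(a')$ has one block, so $H(X)$ preserves order.

Next let $X\to X'$ be a non-expansive bijection, so that $v(X')\le v(X)$. Either $H(X)(a)$ is discrete or $H(X')(a)$ has one block, unless both spaces have level $\ell(z)$ and neither is plain. In that remaining case, each map $Y\to X$ in the join composes to a map $Y\to X'$, so blocks go into blocks. Thus $H$ is an $O$-clustering functor.

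Suppose that $X$ is itself coded. Under any map $f:Y\to X$ in the join, condition 1 shows that no distance decreases by more than $n^{-3/4}$. By condition 2, $f$ preserves the edge labels. It therefore preserves the type and the canonical numbering, and
$$H(X)(a)=C(\theta(X),z)\quad\text{whenever $X$ is coded and }\ell(z)=t(X). \tag{7}$$

From now on, probabilities include the random code. Let $w_z$ be the mass that $\mu_n$ gives to cell $z$. These masses are the conditional law of $z_*$ given the code and the training data.

*Step 1: the posterior finds the height.* For a plain space, the true partition depends only on the height. Let $L_t$ be the likelihood of the labels of the plain training spaces under height $t\in\{0,\dots,T-1\}$, and let $\hat t$ maximize it.

Let $\beta<1$ be the Bhattacharyya coefficient $\sum_P\sqrt{\gamma(P\mid Q)\gamma(P\mid Q')}$, where $Q$ is discrete and $Q'$ has one block. A random space is plain and distinguishes $t$ from $t_*$ with probability $\epsilon|t-t_*|/T$. Hence
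$$\Pr(L_t\ge L_{t_*}\mid t_*)\le\mathbb E\big[\sqrt{L_t/L_{t_*}}\ \big|\ t_*\big]=\big(1-(1-\beta)\epsilon|t-t_*|/T\big)^n.$$
Since $n/T\to\infty$, summing over $t\ne t_*$ gives $\Pr(\hat t\ne t_*)\to0$. A posterior sample has the same joint law with the data as $a_*$, so
$$\mathbb E\sum_{\ell(z)\ne t_*}w_z\le2\Pr(\hat t\ne t_*)\to0. \tag{8}$$

*Step 2: the posterior does not find the cell.* Let $A$ be the set of $i\le n$ such that $X_i$ has level $t_*$ and is not plain. Recall that $t_*$ is independent of the datasets. Each of the following holds with probability tending to one.

- $|A|\le n/T$, because $|A|$ is binomial with mean $(1-\epsilon)n/T\to\infty$.
- The spaces indexed by $A$ are coded and have distinct types. By (5) and (6), this fails with probability $O(n\cdot n^{-1/12}+n^2\cdot n^{-4/3})\,B/m=o(1)$.
- The height $t_*$ has prior probability at least $1/(T\log n)$, because all lighter heights together have probability at most $1/\log n$.

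Condition on values of $t_*,X_1,\dots,X_n$ with these properties. The conditional probability of each cell is at most
$$\alpha=Bm^{-d}\,T\log n=n^{-(d-1)+o(1)}.$$
The labels outside $A$ are independent of $z_*$, the code and the labels in $A$. By (7), the pairs $(Q_i,P_i)$ for $i\in A$ are independent with law $\pi(Q)\gamma(P\mid Q)$.

We now use Wolfowitz's strong converse argument [16]. With $\bar\gamma$ as in Lemma 1, put
$$\Lambda=\prod_{i\in A}\frac{\gamma(P_i\mid Q_i)}{\bar\gamma(P_i)},\qquad K=n^{(1-\epsilon/2)(d-1)}.$$
The variable $\log\Lambda$ has mean $|A|I\le(1-\epsilon)(d-1)\log n$ and variance $O(\log n)$. Chebyshev's inequality gives $\Pr(\Lambda>K)\to0$.

Let $\hat z$ maximize $w_z$. Once we also fix the code and the labels outside $A$, it is a function of the labels $p\in\Pi^A$. Summing over $p$ gives
$$\Pr(\hat z=z_*,\ \Lambda\le K)\le\alpha K\sum_{p\in\Pi^A}\prod_{i\in A}\bar\gamma(p_i)=\alpha K\to0.$$
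These estimates are uniform in the conditioning, so
$$\mathbb E\max_zw_z=\Pr(\hat z=z_*)\to0. \tag{9}$$

*Step 3: the new dataset.* Write $X=X_{n+1}$. Let $E_0$ be the event that $X$ has level $t_*$ and is not plain. It has probability $(1-\epsilon)/T$ and is independent of $a_*$, the code and the training data.

Let $E\subseteq E_0$ be the event that, in addition, $X$ is coded, its type does not occur in the training data, and no training space of level $t_*$ is exceptional. By (5) and (6), the first two requirements remove probability $O(n^{-1/12}+n^{-1/3})B/m=o(1/T)$. By Step 2 and independence, so does the third. Thus $\Pr(E)\sim(1-\epsilon)/T$, and the expectations in (8) and (9) still tend to zero conditionally on $E$.

Condition on values of $a_*,X_1,\dots,X_{n+1}$ in $E$. None of the maps $H(X_i)$ with $i\le n$ uses the row of $\theta(X)$. Indeed, a plain space uses no row, a coded space uses its own row, and an exceptional space uses only rows of its own level. So the row of $\theta(X)$ is independent of the weights $w_z$.

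Up to the mass in (8), the predictive law $\pi_n$ equals
$$\sum_{\ell(z)=t_*}w_z\,\delta_{C(\theta(X),z)}.$$
Given the weights, this vector has mean $\big(\sum_{\ell(z)=t_*}w_z\big)\pi$, and each coordinate has variance at most $\max_zw_z$. Hence $\pi_n\to\pi$ in probability, conditionally on $E$. The unique optimum is then $P^\circ$ with probability tending to one, while $Q_{n+1}=C(\theta(X),z_*)$ has law $\pi$.

The error averaged over codes is therefore at least
$$\Pr(E)\big(1-\pi(P^\circ)-o(1)\big)=\Big((1-\epsilon)^2(d-1)\frac{1-\pi(P^\circ)}{I(\pi)}-o(1)\Big)\frac{\log n}{n}.$$
Some fixed code has at least this error. Let $\epsilon\to0$ and take the supremum over $\pi$ using Lemma 1. ∎

### 2.3 The Flattening Constant for Exact Labels

For exact labels $I(\pi)=\mathrm{Ent}(\pi)$, and we can evaluate $\kappa$. Put
$$\psi(t)=(t+1)\,h\Big(\frac1{t+1}\Big)=(t+1)\log(t+1)-t\log t,\qquad\kappa_k=\frac{k}{\psi(k)}\sim\frac{k}{\log k}.$$

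**Proposition 3.** *For exact labels and $k\ge4$, the flattening constants are as follows.*

| Score | Count (Shiebler's $Flatten_\mu$) | Size | Mode |
|---|---|---|---|
| $\kappa$ | $\kappa_k$ | $1$ | $1/2$ |

*The rule that returns $H(X)(a)$ for a single sample $a\sim\mu_n$ satisfies the bounds of Proposition 1 with $\kappa=1/2$. In the setting of Proposition 2, no prediction rule has a smaller leading constant.*

*Proof.* Let $Q_0$ be a mode of $\pi$, with mass $p<1$, and let $\pi'$ be $\pi$ conditioned on avoiding $Q_0$. Then
$$g(\pi)=2p(1-p)+(1-p)^2g(\pi'),\qquad\mathrm{Ent}(\pi)=h(p)+(1-p)\mathrm{Ent}(\pi').$$
The standard inequality $h(p)\ge4p(1-p)$ and induction on the support give the known bound (compare [7,8])
$$1-p\le g(\pi)\le\mathrm{Ent}(\pi)/2. \tag{10}$$
Equality holds for the uniform law on two partitions, so the mode score has $\kappa=1/2$. A posterior sample errs with probability $\mathbb Eg(\pi_n)\le\iota_n/2$, so the proof of Proposition 1 applies to it. For each $H$, the posterior mode minimizes the error probability among all prediction rules. Proposition 2 for the mode score therefore gives the last claim.

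Consider the other two scores. If $p\le1/2$, then $\mathrm{Ent}(\pi)\ge1$ and the ratio in Definition 4 is at most $1$. If the optimum is $Q_0$, the ratio is at most $1/2$ by (10). By Lemma 1, it remains to consider $p>1/2$ and an optimal partition $P\ne Q_0$.

For the size score this case does not occur. The objective is the sum over points of the probability that the block chosen for that point is correct, and the blocks of $Q_0$ uniquely maximize every term. Hence $\kappa\le1$. For equality, let $\pi$ be uniform on $12|34$ and $1|2|3|4$, with all remaining points singletons. Then $12|3|4$ is optimal and has probability zero.

For the count score, put $x=\pi(P)$ and $y=1-p-x$. Two different partitions share at most $k-2$ blocks. Comparing the objective at $P$ and at $Q_0$ gives $-p+kx+(k-2)y\ge0$. So $(x,y)$ lies in the quadrilateral
$$x,y\ge0,\qquad x+y\le\tfrac12,\qquad(k+1)x+(k-1)y\ge1.$$
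We have $\mathrm{Ent}(\pi)\ge\mathrm{Ent}(1-x-y,x,y)$, so it suffices to show that $\kappa_k\mathrm{Ent}(1-x-y,x,y)-(1-x)\ge0$ there. This function is concave. At the vertices $(\frac1{k+1},0)$, $(\frac12,0)$, $(0,\frac12)$ and $(0,\frac1{k-1})$, its values are
$$0,\qquad\kappa_k-\tfrac12,\qquad\kappa_k-1,\qquad\kappa_k\,h\big(\tfrac1{k-1}\big)-1.$$
It is enough to show that the last value is nonnegative, since that also gives $\kappa_k\ge1$. This is the inequality $(k-1)\psi(k)\le k\psi(k-2)$.

For $k=4,5$ it follows from $\psi(2),\dots,\psi(5)=2.755,\ 3.245,\ 3.610,\ 3.900$, rounded to three decimals. For $k\ge6$, we use that $\psi'(t)=\log(1+1/t)$ and $(1+1/t)^{t+1}$ are decreasing:
$$(k-1)\big(\psi(k)-\psi(k-2)\big)\le2(k-1)\log\frac{k-1}{k-2}\le10\log\frac54<\psi(4)\le\psi(k-2).$$
Thus $\kappa\le\kappa_k$.

For equality, put mass $k/(k+1)$ on the one-block partition and $1/(k+1)$ on the discrete partition. The discrete partition is optimal, and its ratio is $\kappa_k$. ∎

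The single-sample rule is the Monte Carlo algorithm of [14] run with one draw. Exact integration in that algorithm thus multiplies the asymptotic worst-case error probability by $2\kappa_k$, which is about $25$ when $k=100$.

### 2.4 Almost Sure Consistency

We now return to the form of the conclusion in [14]. Say that flattening **settles** on $X$ if $H(X)(a_*)$ is the unique flattening of $H(X)$ with respect to $\mu_n$ for all sufficiently large $n$. The next result allows any order and any prior. Lijoi, Prünster and Walker [9] give a related extension of Doob's theorem for densities.

**Proposition 4.** *Fix any $O$, $\mu_0$, $H$, $\lambda$, $u$ and $\gamma$.*

1. *For $\lambda$-almost every $X$, flattening almost surely settles on $X$.*
2. *Let $X\sim\lambda$ be independent of $a_*$ and the data, and let $e_m$ be the error probability for the mode score. With probability at least $1-(1+1/\eta)e_m$, the true partition is the unique flattening for every $n\ge m$.*
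3. *If $\lambda\{X:H(X)(a)\ne H(X)(a')\}>0$ whenever $a\ne a'$, then flattening almost surely settles on each fixed $k$-point space.*

*Proof.* We start with the second claim. Let $\pi_n^X$ be the law of $H(X)(a)$ for $a\sim\mu_n$, and let $Q_0$ be a mode of $\pi_m^X$. Then $\Pr(Q_0\ne H(X)(a_*))=e_m$. The process $1-\pi_n^X(Q_0)$, for $n\ge m$, is a nonnegative martingale with mean $e_m$. It ever reaches $\eta$ with probability at most $e_m/\eta$. Outside these two events, the true partition is the unique optimum for all $n\ge m$.

By Fubini's theorem, the first claim follows once $e_m\to0$. Fix $\delta\in(0,1/2)$. Sets in a product $\sigma$-algebra can be approximated in measure by finite unions of rectangles. So there are a finite-valued measurable map $q$ on $O$ and a measurable map $\phi$ into $\Pi$ with $\Pr\big(Q_1\ne\phi(X_1,q(a_*))\big)\le\delta$. Inequality (3) holds for every prior, and Fano's inequality gives
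$$n\iota_n\le\mathrm{Ent}(q(a_*))+n\big(h(\delta)+\delta\log|\Pi|\big).$$
Hence $\iota_n\to0$, and $e_n\le2\iota_n/\tau^2\to0$.

For the third claim we use Doob's theorem [5] in the form of [11, Theorem 2.2]. It says that, in a measurable identifiable i.i.d. model on Borel subsets of Polish spaces, the posterior mean of any integrable function converges almost surely to its value at $a_*$. Our hypothesis makes the laws of $(X_1,P_1)$ distinct for distinct $a$. Apply the theorem to the finitely many functions $\mathbf 1[H(X)(a)=Q]$. ∎

The hypothesis in the third claim is the form of identifiability that the proof in [14] uses. The second claim bounds the settling time that [14] leaves unspecified. For the count score, exact labels and a $(d,B)$-bounded prior, the probability of any failure from time $m$ onward is at most $(k+2)\,d\log(8Bdkm)/(2m)$.

### 2.5 The Rand Update with Exact Labels

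So far the labels have been drawn from the likelihood used in (2), which may be the Rand likelihood. The statement of [14, Proposition 2] also allows exact labels to be processed with the Rand likelihood. Doob's theorem does not cover that combination, and the conclusion can fail.

**Proposition 5.** *Let $k=8$ and $R=[0,1]$. Let $O$ have two equally likely elements $a_1<a_2$, at which $H$ is single linkage with thresholds $1/2$ and $1$. Suppose that $P_i=Q_i$ and that (2) uses the Rand likelihood. If $a_*=a_1$, then almost surely, for every $X$ with a gap longer than $1/2$, the true partition is eventually not optimal for the count score.*

*Proof.* There are $4140$ partitions of eight points, and $877$ of them join a given pair. If $Q$ joins $e$ of the $28$ pairs, the normalizing constant of $\gamma(\cdot\mid Q)$ is therefore $877e+3263(28-e)$.

The parameter $a_2$ always gives one block, and $a_1$ gives at most two. A one-block label leaves the posterior unchanged. A two-block label has $12\le e\le21$, and it multiplies the odds of $a_2$ against $a_1$ by
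$$\frac{e\,\big(877e+3263(28-e)\big)}{28^2\cdot877}.$$
This expression is concave in $e$ and exceeds $1.09$ at both $e=12$ and $e=21$. When $a_*=a_1$, two-block labels almost surely occur infinitely often, so $\mu_n(a_2)\to1$. The true partition of $X$ has objective $2\mu_n(a_1)$, whereas the one-block partition has objective $\mu_n(a_2)$. ∎

This example is identifiable, and it is smooth because $O$ is finite. The failure comes from the normalizing constant. If we omit it and use the number of agreeing pairs itself, the next result applies with $\delta=1/\binom k2$. Its first step is a standard exponential moment argument for generalized posteriors; compare Zhang [17].

**Proposition 6.** *Let the prior be $(d,B)$-bounded and let $P_i=Q_i$. Suppose that (2) uses any nonnegative function $\gamma$ with $\gamma(P\mid P)>0$ and $\gamma(P\mid Q)\le(1-\delta)\gamma(P\mid P)$ for $Q\ne P$, where $\delta>0$. Then*
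$$\mathrm{err}_n\le\frac{d\ln(8Bdkn)}{\eta\,\delta\,n},$$
*and flattening almost surely settles on $\lambda$-almost every $X$.*

*Proof.* Put $r(a)=\lambda\{X:H(X)(a)\ne H(X)(a_*)\}$, and define
$$L_n(a)=\prod_{i\le n}\frac{\gamma(Q_i\mid H(X_i)(a))}{\gamma(Q_i\mid Q_i)},\qquad\zeta_n=-\ln\int L_n\,d\mu_0,\qquad M_n=\int e^{n\delta r}L_n\,d\mu_0.$$
We have $L_n(a)=1$ whenever $a$ reproduces all $n$ labels. Hence (4) gives $\mathbb E\zeta_n\le d\ln(8Bdkn)$. Given $a_*$, each factor of $L_n(a)$ has mean at most $1-\delta r(a)\le e^{-\delta r(a)}$. So $M_n$ is a nonnegative supermartingale with $M_0=1$.

Let $W_n(X)=\mu_n\{a:H(X)(a)\ne H(X)(a_*)\}$ and $G_n=\int W_n\,d\lambda=\int r\,d\mu_n$. Jensen's inequality gives
$$n\delta G_n\le\ln\int e^{n\delta r}d\mu_n=\ln M_n+\zeta_n. \tag{11}$$
An error on $X$ requires $W_n(X)\ge\eta$. Taking expectations in (11) and applying Markov's inequality proves the bound.

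Since $L_{n+1}\le L_n$, the sequence $\zeta_n$ is nondecreasing and $e^{-\zeta_n}W_n$ is nonincreasing. It follows that
$$W_{n+1}-W_n\le W_{n+1}(\zeta_{n+1}-\zeta_n).$$
Almost surely $M_n$ is bounded. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\zeta_{2^j}\le j^3$ for all large $j$. Then (11) gives $G_n=O(\log^3n/n)$, and summing over dyadic blocks shows that $\sum_nG_{n+1}(\zeta_{n+1}-\zeta_n)<\infty$.

For $\lambda$-almost every $X$, the bounded sequence $W_n(X)$ thus has summable positive increments, so it converges. Its limit is zero by Fatou's lemma, because $G_n\to0$. ∎

## 3 Discussion and Next Steps

The logarithm in (1) comes from incomparable hyperparameters. Suppose that the labels are exact and that the flat clusterings $H(\cdot)(a)$ are totally ordered by refinement. Among $n+1$ datasets, at most two then have a label that is not determined by the other labels: one for finer competitors of $a_*$ and one for coarser competitors. Exchangeability gives $\mathrm{err}_n\le2/(n+1)$. This applies when $d=1$. It also applies to functors on all of $\mathbf{Met}$, whose flat clusterings are single linkage at some threshold [3]. Density-sensitive methods such as robust single linkage [4] require a smaller category.

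The extremal functors of Proposition 2 depend on $n$, and they must. The cumulative bound in Proposition 1 implies that $\liminf_n n\cdot\mathrm{err}_n<\infty$ for each fixed functor. We do not know whether one functor can attain (1) along a subsequence.

Our error probabilities are averaged over $a_*\sim\mu_0$, as in [14], and they measure exact recovery of the partition. A natural next step is to find the constants for losses that give partial credit, where the three scores may compare differently. The computational cost of solving the flattening program is a separate question, which these results do not address.
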